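\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disc}{disc}

\title{Tight Rounding of the Multilinear Relaxation under\\
Multiple Knapsack Constraints via Adaptive Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To maximize a submodular function under $d$ multiple knapsack constraints, one solves the multilinear relaxation and rounds the solution. We determine how much value the rounding must lose. Suppose that each constraint has at least $m$ bins of its largest capacity, the other capacities being arbitrary. The worst-case relative loss is then $\Theta(m^{-1/2-1/(2d)})$ for every fixed $d\ge2$, and $\Theta(m^{-1/2})$ if a matroid constraint is added. In contrast, it is $O(\log^2m/m)$ for a single constraint, and for modular objectives under any fixed number of constraints. The lower bounds hold for identical bins and for every convex relaxation of the feasible sets. The upper bounds are algorithmic. They rest on a form of fractional grouping in which the groups to be preserved are chosen while the rounding runs.
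\end{abstract}

\section{Introduction}

Many allocation problems ask for a valuable set of items that can be packed into given bins. Sometimes the same set must be packed several times, with different weights each time. A service deployed in $d$ data centers, for instance, needs a server in each of them. Each such requirement is a \emph{multiple knapsack constraint} (MKC).

Fairstein, Kulik and Shachnai~\cite{FKS} introduced submodular maximization under $d$ MKCs. They optimize the multilinear extension of the objective over a polytope of fractional packings, and round the result by \emph{fractional grouping}. After an enumeration step, the rounding loses at most an arbitrarily small constant fraction of the value. At this precision one constraint behaves like many, and a submodular objective rounds as well as a modular one.

We ask what the rounding really costs, as a function of the number of bins. There are two natural guesses for $m$ identical bins. Independent sampling suggests a relative loss of about $m^{-1/2}$. The theory of Bin Packing suggests $\mathrm{polylog}(m)/m$, because it suffices to preserve prefix sums in $d$ orders, and $d$ permutations have logarithmic discrepancy. We show that both guesses are wrong for $d\ge2$. The loss is of order $m^{-3/4}$ for two constraints and $m^{-2/3}$ for three, and every further constraint changes the exponent.

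\subsection{Problem Definition}

An MKC $\KK=(w,B,W)$ over a set $I$ of items consists of weights $w:I\to\R_{\ge0}$, an explicitly listed set $B$ of bins, and capacities $W:B\to\R_{>0}$. A \emph{configuration} of a bin $b$ is a set $C\subseteq I$ with $w(C)\le W(b)$. Here and below, $u(C)=\sum_{i\in C}u_i$. A set \emph{fits} $\KK$ if it can be partitioned into one configuration for each bin.

An instance of \emph{$d$-MKCP}~\cite{FKS} consists of MKCs $\KK_1,\dots,\KK_d$, a family $\II\subseteq2^I$, and a submodular function $f:2^I\to\R_{\ge0}$. In this paper $\II$ is either $2^I$ or the family of independent sets of a matroid. Both $f$ and $\II$ are given by oracles. A set is \emph{feasible} if it belongs to $\II$ and fits every $\KK_t$. The largest value of a feasible set is denoted by $\OPT$. We delete any item that is too heavy for all the bins of some constraint. The instance has \emph{multiplicity} $m$ if every $\KK_t$ has at least $m$ bins of its maximum capacity.

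Let $P(\KK)$ be the set of $x\in[0,1]^I$ for which there are probability distributions $z_b$ on the configurations of the bins $b\in B$ with
\[
x_i\le\sum_{b\in B}\ \sum_{C\ni i}z_{b,C}\qquad\text{for all }i\in I.
\]
We call $z$ a \emph{witness} for $x$. The \emph{instance polytope} is $P=P(\II)\cap\bigcap_tP(\KK_t)$, where $P(\II)$ is the convex hull of the indicator vectors $\one_S$, $S\in\II$. This is the $\gamma$-instance polytope of~\cite{FKS} with $\gamma=1$. We write $T\sim x$ for a set that contains each item $i$ independently with probability $x_i$. The \emph{multilinear extension} of $f$ is $F(x)=\E_{T\sim x}f(T)$.

Throughout, $d$ is fixed and hidden constants depend only on $d$. The symbol $\log$ denotes the binary logarithm.

\subsection{Our Results}

Our first theorem bounds the loss of rounding by the rates in Table~\ref{tab}.

\begin{thm}\label{thm:upper}
Let $m$ be sufficiently large in terms of $d$. Given a $d$-MKCP instance of multiplicity $m$ and a point $x\in P$, one can find in expected polynomial time a random feasible set $S$, together with its packings, such that
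\[
\E f(S)\ge F(x)-O(\eps)\cdot\OPT ,
\]
where $\eps$ is given by Table~\ref{tab}. In particular, $\max_{x\in P}F(x)\le(1+O(\eps))\,\OPT$.
\end{thm}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Constraints & Modular $f$ & Submodular $f$ (monotone or not)\\
\hline\hline
One MKC & $\log^2m/m$ & $\log^2m/m$\\
\hline
$d\ge2$ MKCs & $\log^2m/m$ & $m^{-1/2-1/(2d)}$ \quad(tight)\\
\hline
$d\ge1$ MKCs and a matroid & $\log^2m/m$ & $m^{-1/2}$ \quad(tight)\\
\hline
\end{tabular}
\caption{The rate $\eps$ for instances of multiplicity $m$.}
\label{tab}
\end{table}

The second theorem shows that the two marked rates are optimal up to constant factors.

\begin{thm}\label{thm:lower}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] $d\ge2$, $\II=2^I$ and $\eps=m^{-1/2-1/(2d)}$.
\item[(b)] $d\ge1$, $\II$ is a partition matroid and $\eps=m^{-1/2}$.
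\end{enumerate}
For every sufficiently large $m$ there is an instance with a monotone objective and $m$ identical bins in each constraint, in which the midpoint $x$ of two feasible solutions satisfies $F(x)\ge(1+\Omega(\eps))\,\OPT$.
\end{thm}

Since $x$ is a midpoint of feasible solutions, it lies in every convex relaxation. Thus even the exact convex hull of the feasible sets has the same worst-case gap as $P$, up to a constant factor. Theorem~\ref{thm:lower} limits every procedure that rounds the multilinear relaxation, whatever its running time. It is not a hardness result for algorithms of other kinds.

Theorem~\ref{thm:upper} also gives approximation algorithms that use no enumeration.

\begin{cor}\label{cor}
For instances of sufficiently large multiplicity $m$, $d$-MKCP admits a randomized $(1-e^{-1}-O(\eps))$-approximation when $f$ is monotone, and a randomized $(1-O(\log^2m/m))$-approximation when $f$ is modular. For general $f$, an $\alpha$-approximation for maximizing $F$ over $P$ yields an $(\alpha-O(\eps))$-approximation.
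\end{cor}

The best previous rate we know is $1-e^{-1}-O((\log m)^{-1/4})$, for a monotone objective and one constraint with $m$ identical bins~\cite[Theorem~1.4]{FKS}. Corollary~\ref{cor} reduces this error to $O(\log^2m/m)$ and allows any number of additional smaller bins. For several constraints, or with a matroid, the results of~\cite{FKS} have a fixed error, on which the exponent of the running time depends.

\subsection{Related Work}

Multiple Knapsack has an approximation scheme~\cite{CK05}, and an efficient one~\cite{Ja12}. For a monotone submodular objective and one MKC, ratios arbitrarily close to $1-e^{-1}$ were obtained in~\cite{FKNRS,SZZ}. The multilinear relaxation can be approximated within $1-e^{-1}-o(1)$ in the monotone case~\cite{CCPV}. For the non-monotone case see~\cite{BF19,BF24} and the recent preprint~\cite{DR26}. The standard rounding methods are pipage rounding~\cite{AS04,CCPV}, swap rounding~\cite{CVZ10} and contention resolution~\cite{CVZ14}. The property we call lossless rounding is studied by Qiu and Singla~\cite{QS22} under the name submodular dominance.

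The configuration LP for Bin Packing can be rounded with $O(\log^2\OPT)$ extra bins~\cite{KK82}, and in fact with $O(\log\OPT)$~\cite{HR17}. A constant number does not suffice~\cite{OAI26,Do26}. Eisenbrand, P\'alv\"olgyi and Rothvo{\ss}~\cite{EPR} related this gap to the discrepancy of permutations. For $d$ permutations of $n$ elements the discrepancy is $O(d\log n)$~\cite{Bo90}. Our packing lemma adapts the method of Karmarkar and Karp~\cite{KK82}, and it uses geometrically growing sets of bins as in~\cite{FKNRS}. Our treatment of modular functions follows~\cite{Bo90}.

The exponent $\frac12-\frac1{2d}$ is familiar from geometric discrepancy, where it arises from matchings of low crossing number~\cite{MWW}. The work closest to our upper bound is that of Cohen, Cormode and Duffield~\cite{CCD}. They round pairs of coordinates along a kd-tree to draw a sample of size $s$, whose error on any fixed box is of order $s^{1/2-1/(2d)}$. We need such a bound for all prefixes at once, without the logarithmic factor of a union bound. For this we freeze constraints when they become tight, as Lovett and Meka~\cite{LM15} do. Lower bounds from geometric discrepancy do not apply here, since our set system has logarithmic discrepancy. Our lower bound starts instead from a nonnegative matrix with zero diagonal and few nonpositive eigenvalues. Matrices of this kind are studied in~\cite{CFJK}.

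\subsection{Technical Overview}

For simplicity, suppose that $x_i=\frac12$ on $n=\Theta(m)$ items. Each MKC orders the items by weight. If a set exceeds $x$ by at most $\Delta$ on every prefix of these orders, then it can be made feasible by discarding about a $\Delta/m$ fraction of its items. So we want a small $\Delta$, subject to not decreasing $F$.

Moving mass between two coordinates does not decrease $F$ in expectation. We make such moves at random, and freeze an interval of an order once its mass has drifted too far. From then on, mass may not enter or leave that interval. With tolerance $\Delta$, only $O(n/\Delta^2)$ intervals freeze. They divide the items into $O(n/\Delta^2)^d$ cells, and a move exists as long as some cell has two fractional items. Hence half of the items can be rounded if $(n/\Delta^2)^d\ll n$, that is, with $\Delta\approx n^{1/2-1/(2d)}$. We call this \emph{adaptive grouping}.

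For the lower bound, arrange the items in a grid $[q]^d$ and encode a set by $\sigma\in\{-1,1\}^n$. Let $u$ be the sum of all entries, and let $L$ range over the slices obtained by fixing one coordinate. The quadratic
\[
\sum_L\sigma(L)^2-\bigl(d-\tfrac12\bigr)u^2
\]
is submodular, because two distinct points share at most $d-1$ slices. Its mean over random $\sigma$ is $n/2$, but it vanishes when every slice is balanced. It therefore rewards the fluctuations of independent sampling, which the MKCs can be made to penalize. We truncate the quadratic so that large fluctuations earn little and the marginal values stay small, while submodularity is preserved.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:group} develops adaptive grouping. Section~\ref{sec:alg} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Two lemmas that use more standard methods are proved in the appendices.

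\section{Adaptive Grouping}\label{sec:group}

In this section we fix $d$ linear orders on $I$, a vector $x\in[0,1]^I$ and an integer $m\ge2$. Weights and bins play no role. We set $p=2d+2$ and write $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$.

\begin{definition}
A random vector $y'\in[0,1]^I$ is a \emph{lossless rounding} of $y\in[0,1]^I$ if $\E\,\Phi(y')\ge\Phi(y)$ whenever $\Phi$ is the multilinear extension of a submodular function $2^I\to\R$.
\end{definition}

Every such $\Phi$ is convex in the directions $e_i-e_{i'}$~\cite{CCPV}. Hence any sequence of mean-zero moves in these directions is lossless. A lossless rounding also satisfies, for every $G\subseteq I$ and every even $k$,
\begin{equation}\label{eq:moment}
\E\bigl(y'(G)-y(G)\bigr)^k\le\E_{T\sim y}\bigl(|T\cap G|-y(G)\bigr)^k .
\end{equation}
Indeed, $T\mapsto-(|T\cap G|-y(G))^k$ is submodular, and by Jensen's inequality its extension satisfies $-\Phi(y')\ge(y'(G)-y(G))^k$.

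The total mass of $x$ may be far larger than $m$, so we allow larger errors later in each order.

\begin{definition}
For $j\ge0$, \emph{segment $j$} of an order consists of the items $i$ for which the prefix $Q$ ending at $i$ satisfies $2^jm\le m+x(Q)<2^{j+1}m$. For $u\in\R^I$, let $\disc(u)$ be the maximum of $2^{-j}|u(Q')|$ over all orders, all $j$, and all prefixes $Q'$ of segment $j$.
\end{definition}

Segment $j$ has $x$-mass at most $2^{j+1}m$, and $\disc$ satisfies the triangle inequality. If a prefix $Q$ of an order ends in segment $j$, then
\begin{equation}\label{eq:prefix}
|u(Q)|\le2^{j+1}\disc(u)\le\frac{2\disc(u)}{m}\,\bigl(m+x(Q)\bigr).
\end{equation}

Next we define the \emph{groups} of a vector $y\in[0,1]^I$. In each segment, scan the items with $0<y_i<1$ and cut them into consecutive \emph{leaves}, closing a leaf as soon as its $y$-mass reaches $1$. Each leaf has mass less than $2$, and only the last can have mass less than $1$. Suppose that the segment has $r$ leaves. A \emph{group of level $\ell\ge0$} is the union of leaves $a2^\ell+1,\dots,(a+1)2^\ell$, where $a\ge0$ is an integer and $(a+1)2^\ell\le r$. There are at most $r/2^\ell$ such groups, each of mass at most $2^{\ell+1}$. The groups of one order form a laminar family.

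The fractional items in a prefix $Q'$ of the segment split into at most one group of each level and part of one leaf. Let $y'\in[0,1]^I$ agree with $y$ on the integral coordinates of $y$. Let $D_\ell$ be the maximum of $|y'(G)-y(G)|$ over the groups $G$ of level $\ell$ in the segment. Part of a leaf has mass in $[0,2+D_0]$ under both vectors, so
\begin{equation}\label{eq:chain}
|y'(Q')-y(Q')|\le2+D_0+\sum_{\ell}D_\ell .
\end{equation}

\begin{lemma}[Adaptive Grouping]\label{lem:phase}
Let $y\in[0,1]^I$ and $2\le q\le M$. Suppose that, in every order and for every $j$, the fractional coordinates of $y$ in segment $j$ have total mass at most $2^jM$. Then one can sample in polynomial time a lossless rounding $y'$ of $y$ with the following properties.
\begin{enumerate}
\item On every outcome, $\disc(y'-y)=O(\sqrt{M/q})$ and the integral coordinates of $y$ are unchanged.
\item With probability at least $\frac12$, the vector $y'$ has at most $q^d$ fractional coordinates.
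\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_j=2^j\sqrt{800dM/q}$. Give each group $G$ of level $\ell$ in segment $j$ the tolerance
\[
\theta_G=\begin{cases}
\bigl\lceil\Delta_j^{3/4}\,2^{\ell/8}\bigr\rceil&\text{if }2^\ell<\Delta_j^2,\\
0&\text{otherwise.}
\end{cases}
\]
Start with $y'=y$. We maintain that $y'\in[0,1]^I$ and $|y'(G)-y(G)|\le\theta_G$ for all groups. A group is \emph{frozen} if equality holds.

As long as there are two fractional items $i\ne i'$ that belong to exactly the same frozen groups, do the following. Let $a$ and $b$ be maximal such that $y'+a(e_i-e_{i'})$ and $y'-b(e_i-e_{i'})$ satisfy the maintained conditions. Both are positive, since no frozen group separates $i$ from $i'$. Move to the first point with probability $b/(a+b)$, and to the second otherwise.

Each move has mean zero, so $y'$ is a lossless rounding of $y$. Frozen groups stay frozen and integral coordinates stay integral. Each move freezes a new group or makes a new coordinate integral, so there are polynomially many moves. In segment $j$ the tolerances of the different levels sum to $O(\Delta_j)$. Thus~\eqref{eq:chain} gives the first property.

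For the second property, we count the groups that are frozen at the end. A sum of independent Bernoulli variables with mean $\mu$ has fourth central moment at most $3\mu^2+\mu$. By~\eqref{eq:moment}, a group of level $\ell$ therefore satisfies $\E(y'(G)-y(G))^4\le14\cdot4^\ell$. If $\theta_G>0$, it ends frozen with probability at most $14\cdot4^\ell/(\Delta_j^32^{\ell/2})$. Segment $j$ has $r\le2^jM+1\le2^{j+1}M$ leaves. Its expected number of frozen groups is at most
\[
\sum_{\ell:\,2^\ell\ge\Delta_j^2}\frac r{2^\ell}
+\sum_{\ell:\,2^\ell<\Delta_j^2}\frac{14\,r\,2^{\ell/2}}{\Delta_j^3}
\le\frac{50\,r}{\Delta_j^2}\le\frac{q}{8d}\cdot2^{-j}.
\]
The sum over all segments of all orders is at most $q/4$. So with probability at least $\frac12$, at most $q/2$ groups are frozen.

A laminar family of $k$ sets gives rise to at most $k+1$ membership patterns. In the above event the $d$ orders together give at most $(q/2+1)^d\le q^d$ patterns. When the process stops, no two fractional items have the same pattern. This proves the second property.
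\end{proof}

Repeated use of the lemma rounds $x$ completely.

\begin{lemma}\label{lem:round}
One can sample in expected polynomial time a set $R$ such that $\one_R$ is a lossless rounding of $x$ and
\[
\|\disc(\one_R-x)\|_p=\begin{cases}O(\log m)&\text{if }d=1,\\ O(m^{1/2-1/(2d)})&\text{if }d\ge2.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $q_0\ge2$ be the power of two in $[m^{1/d},2m^{1/d})$. Start from $y=x$ and run one stage for each of $q=q_0,q_0/2,\dots,2$. Stage $q$ repeatedly replaces $y$ by the output of Lemma~\ref{lem:phase}, until at most $q^d$ coordinates are fractional. Unsuccessful calls are not undone. After the last stage, round the at most $2^d$ remaining coordinates independently. For every submodular function, its extension evaluated at $y$ is a bounded submartingale during this process. Hence the result is lossless.

Let $T_q$ be the number of calls in stage $q$. Then $\Pr(T_q>k)\le2^{-k}$, so $\|T_q\|_p$ and $\|T_q^2\|_p$ are $O(1)$. It remains to specify $M$ in each call and to add up the errors.

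In the first stage use $M=2m+\disc(y-x)$. This is valid, since $M\ge q_0$ and segment $j$ has $y$-mass at most $2^{j+1}m+2^j\disc(y-x)$. A call increases $M$ by $O(\sqrt M)$, and thus increases $\sqrt M$ by $O(1)$. So the $k$-th call contributes $O(k\sqrt{m/q_0})$ to $\disc$, and the stage contributes $O(T_{q_0}^2\sqrt{m/q_0})$.

In a later stage $q$, at most $(2q)^d$ coordinates are fractional, so we may use $M=(2q)^d$. The stage contributes $O(T_q\,q^{(d-1)/2})$. The final independent rounding contributes at most $2^d$. By Minkowski's inequality,
\[
\|\disc(\one_R-x)\|_p=O\Bigl(\sqrt{m/q_0}+\sum_{k=0}^{\log q_0}2^{k(d-1)/2}\Bigr),
\]
which is the claimed bound.
\end{proof}

The next lemma covers the remaining entries of Table~\ref{tab}. Its proof is in Appendix~\ref{app:matroid}.

\begin{lemma}\label{lem:matroid}
Let $\II$ be a matroid and $x\in P(\II)$. In polynomial time one can
\begin{enumerate}
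\item sample $R\in\II$ such that $\one_R$ is a lossless rounding of $x$ and $\|\disc(\one_R-x)\|_p=O(\sqrt m)$;
\item given a modular $f$, find $R\in\II$ such that $f(R)\ge F(x)$ and $\disc(\one_R-x)=O(\log m)$.
\end{enumerate}
\end{lemma}

\section{Approximation Algorithm}\label{sec:alg}

From now on, the order of an MKC lists the items by non-increasing weight, with ties broken in a fixed way. The following lemma says that the prefix counts of a set are enough to certify that it fits. It is proved in Appendix~\ref{app:pack}.

\begin{lemma}\label{lem:pack}
There is an absolute constant $c_0\ge2$ with the following property. Let $\KK$ have at least $m\ge2$ bins of maximum capacity, let $x\in P(\KK)$, and let $c_0\log^2m/m\le\eta\le1$. If
\[
|S\cap Q|\le(1-\eta)\,x(Q)+\eta m/2\qquad\text{for every prefix }Q,
\]
then $S$ fits $\KK$. A packing can be found in polynomial time from an explicit witness for $x$.
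\end{lemma}

Fix an instance of multiplicity $m$ and a point $x\in P$ with explicit witnesses. Let $\lambda=c_0\log^2m/m$. We say that $R\subseteq I$ has \emph{excess} $\delta\ge0$ if
\[
|R\cap Q|\le x(Q)+\delta\,(m+x(Q))
\]
for every prefix $Q$ of each of the $d$ orders. A set of small excess can be made feasible by deleting few items.

\begin{lemma}\label{lem:thin}
Let $R\in\II$ have excess $\delta$.
\begin{enumerate}
\item One can sample in polynomial time a feasible $S\subseteq R$, together with its packings, such that $\E f(S)\ge(1-d(3\delta+\lambda))f(R)$.
\item If $m$ is sufficiently large in terms of $d$, then $f(R)=O((1+\delta)^d)\cdot\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=2\delta+\lambda$ and $\rho=\delta+\eta$. If $\rho>1$, the first claim holds for $S=\emptyset$. Otherwise, choose $\theta\in[0,1)$ uniformly. In each order, mark the $k$-th item of $R$ if $\lfloor\rho k+\theta\rfloor>\lfloor\rho(k-1)+\theta\rfloor$. Each order marks a given item with probability $\rho$, and it marks at least $\rho k-1$ of its first $k$ items of $R$. Let $S$ consist of the items of $R$ that no order marks. For every prefix $Q$,
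\[
|S\cap Q|\le(1-\rho)\bigl((1+\delta)x(Q)+\delta m\bigr)+1\le(1-\eta)x(Q)+\eta m/2 .
\]
The last step uses $(1-\rho)(1+\delta)\le1-\eta$ and $\lambda m\ge2$. By Lemma~\ref{lem:pack}, $S$ is feasible.

We use the following fact~\cite[Lemma~2.2]{BFNS}. If $\phi$ is nonnegative and submodular, and a random set $A$ contains each item with probability at most $\pi$, with arbitrary correlations, then $\E\phi(A)\ge(1-\pi)\phi(\emptyset)$. Taking $\phi(A)=f(R\setminus A)$ and $\pi=d\rho$ proves the first claim.

For the second claim, assume that $m\ge24d$ and $\lambda\le1/(4d)$, and let $k=\lceil24d(1+\delta)\rceil$. Each item of $R$ has a position within $R$ in each of the $d$ orders. Partition $R$ into at most $k^d$ parts according to these positions modulo $k$. A part meets a prefix $Q$ in at most
\[
\frac{|R\cap Q|}{k}+1\le x(Q)+\frac m{12d}
\]
items, so it has excess $1/(12d)$. By the first claim its value is at most $2\,\OPT$. A nonnegative submodular function is subadditive, and hence $f(R)\le2k^d\,\OPT$.
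\end{proof}

Algorithm~\ref{alg} combines these steps.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{A $d$-MKCP instance of multiplicity $m$, and $x\in P$ with a witness for each MKC.}
If $f$ is modular, find $R$ by Lemma~\ref{lem:matroid}(2). Otherwise, sample $R$ by Lemma~\ref{lem:round} if $\II=2^I$, and by Lemma~\ref{lem:matroid}(1) if not.\;
Set $\delta=2\disc(\one_R-x)/m$.\;
Return the set $S\subseteq R$ and the packings given by Lemma~\ref{lem:thin}(1).\;
\caption{Rounding for $d$-MKCP}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that witnesses are given, and run Algorithm~\ref{alg}. By~\eqref{eq:prefix}, $R$ has excess $\delta$. In every case of Table~\ref{tab} we have $\E f(R)\ge F(x)$ and $\|\delta+\lambda\|_p=O(\eps)$. The two parts of Lemma~\ref{lem:thin} give
\[
\E f(S)\ge\E f(R)-O(\OPT)\cdot\E\bigl[(\delta+\lambda)(1+\delta)^d\bigr].
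\]
Since $p\ge d+1$, H\"older's inequality bounds the last expectation by $\|\delta+\lambda\|_p\,\|1+\delta\|_p^d=O(\eps)$. This proves both inequalities of the theorem.

If witnesses are not given, consider for each MKC the linear program that maximizes $\kappa$ subject to $z$ being a witness for $\kappa x$. The separation problem of its dual is one knapsack problem per bin. The ellipsoid method with the knapsack FPTAS as an approximate separation oracle~\cite{KK82,FGMS} therefore finds, in polynomial time, an explicit witness for $(1-\frac1m)x$. We round that point instead. As $F$ is nonnegative and concave in nonnegative directions, this costs at most $F(x)/m=O(\OPT/m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The polytope $P$ contains every feasible solution, and linear optimization over $P$ has an FPTAS~\cite[Lemma~4.4]{FKS}. For modular $f$ this gives $x\in P$ with $F(x)\ge(1-\frac1m)\OPT$. For monotone $f$, run continuous greedy~\cite{CCPV} with the FPTAS as its linear oracle, as in~\cite{FKS}. With inverse polynomial accuracy it gives $\E F(x)\ge(1-e^{-1}-\frac1m)\OPT$. For general $f$, the assumed algorithm gives $\E F(x)\ge\alpha\,\OPT$. In each case apply Theorem~\ref{thm:upper}.
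\end{proof}

\section{Lower Bound for Uniform Capacities}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Consider a grid $V=[q_1]\times\dots\times[q_D]$ with $D\ge2$ and $n$ points. Its \emph{slices} are the sets $L_{t,k}=\{v\in V:v_t=k\}$. Each point lies in $D$ slices, and two distinct points share at most $D-1$. We first construct a submodular function that prefers random sets to sets that halve every slice.

\begin{lemma}\label{lem:h}
There is a submodular function $h:2^V\to\R$ with the following properties, where $c\ge1$ depends only on $D$.
\begin{enumerate}
\item $\E h(T)\ge n/4$ for a uniformly random $T\subseteq V$.
\item $h(S)\le c\sum_L\sqrt{|L|}\cdot\bigl||S\cap L|-|L|/2\bigr|$ for all $S\subseteq V$, where $L$ ranges over the slices.
\item $|h(S\cup\{v\})-h(S)|\le c\sqrt n$ for all $S\subseteq V$ and $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a slice $L$, define
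\[
\psi_L(a)=4D|L|\Bigl(1-\cos\frac a{\sqrt{2D|L|}}\Bigr).
\]
Then $0\le\psi_L\le8D|L|$, $|\psi_L'|\le2\sqrt{2D|L|}$ and $\psi_L''\le2$. Also $\psi_L(a)\ge a^2-a^4/(24D|L|)$. For $\sigma\in\R^V$ let $\Psi(\sigma)=\sum_L\psi_L(\sigma(L))$. Since $\sum_L|L|=Dn$ and $\sqrt{2D}\le D$, for all $v\ne v'$ we have
\begin{equation}\label{eq:Psi}
0\le\Psi\le8D^2n,\qquad|\partial_v\Psi|\le2D^2\sqrt n,\qquad\partial_v\partial_{v'}\Psi\le2(D-1).
\end{equation}
Let $\tau=10D^2\sqrt n$ and $\beta(u)=\cosh^{-2}(u/\tau)$. This function satisfies
\begin{equation}\label{eq:beta}
0<\beta\le1,\qquad1-\beta(u)\le u^2/\tau^2,\qquad|\beta'|\le2\beta/\tau,\qquad\beta''\le4\beta/\tau^2 .
\end{equation}
It is also the second derivative of $\tau^2\ln\cosh(u/\tau)$. Writing $u=\sigma(V)$, set
\[
H(\sigma)=\beta(u)\,\Psi(\sigma)-(2D-1)\,\tau^2\ln\cosh(u/\tau),\qquad h(S)=H(2\cdot\one_S-\one_V).
\]
For $v\ne v'$, the bounds~\eqref{eq:Psi} and~\eqref{eq:beta} give
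\begin{align*}
\partial_v\partial_{v'}H&=\beta\,\partial_v\partial_{v'}\Psi+\beta'\,(\partial_v\Psi+\partial_{v'}\Psi)+\beta''\,\Psi-(2D-1)\beta\\
&\le\beta\Bigl(-1+\frac{8D^2\sqrt n}\tau+\frac{32D^2n}{\tau^2}\Bigr)=\beta\Bigl(-0.2+\frac{0.32}{D^2}\Bigr)<0 .
\end{align*}
This holds on all of $\R^V$, so $h$ is submodular.

Let $\sigma$ be uniform in $\{-1,1\}^V$. Then $\E\sigma(L)^2=|L|$ and $\E\sigma(L)^4\le3|L|^2$, and hence $\E\Psi\ge Dn-n/8$. Using $\E u^2=n$ and $\ln\cosh s\le s^2/2$, we obtain
\[
\E H\ge\E\Psi-8D^2n\cdot\frac n{\tau^2}-\Bigl(D-\frac12\Bigr)n\ge\frac{3n}8-\frac{0.08\,n}{D^2}\ge\frac n4 .
\]
This is the first property. The second follows from $H\le\Psi\le\sum_L2\sqrt{2D|L|}\,|\sigma(L)|$ and $\sigma(L)=2|S\cap L|-|L|$. The third follows from
\[
|\partial_vH|\le\frac2\tau\cdot8D^2n+2D^2\sqrt n+(2D-1)\tau\le20D^3\sqrt n.\qedhere
\]
\end{proof}

We now build constraints under which imbalance in the slices wastes capacity.

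\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In setting~(a), let $q$ be the largest even integer with $q^d\le2m$. Take $V=[q]^d$ and $g=q^{d-1}$. The \emph{label} of $v\in V$ in constraint $t$ is $v_t$.

In setting~(b), let $q=2$ and let $g$ be the largest even integer with $g\le m$. Take $V=[2]\times[g]$. The label of $v$ is $v_1$ in every constraint. The matroid allows at most one item from each of the $g$ two-point slices $L_{2,k}$, and does not restrict other items.

In both settings $n=|V|=qg=\Theta(m)$ and $n\le2m$. In each constraint, the points with a given label form a slice of size $g$. No slice is larger.

\smallskip\noindent\emph{The instance.}
The items are the points of $V$, $g/2$ \emph{anchors} of each label $k\in[q]$, and $m-n/2$ \emph{fillers}. Each constraint has $m$ bins of capacity $9q$. In each constraint, a point of label $k$ weighs $3q+k$, an anchor of label $k$ weighs $6q-k$, and a filler weighs $9q$. No bin holds three items or two anchors, and two points weigh at most $8q$. Hence a bin is exactly full if and only if it holds a filler, or a point and an anchor with the same label.

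Let $\bar w(i)$ be the sum of the $d$ weights of item $i$. Take $h$ and $c$ from Lemma~\ref{lem:h}, and define
\[
f(S)=\bar w(S)+\mu\,\bigl(h(S\cap V)-h(\emptyset)\bigr),\qquad\mu=\frac1{4c\sqrt g}.
\]
This function is submodular, and $f(\emptyset)=0$. Every marginal value of an item $i$ differs from $\bar w(i)>3q$ by at most $\mu c\sqrt n=\sqrt q/4$. So $f$ is monotone and $f\le2\bar w$. In particular, $0<\OPT\le18qdm$. Let $U=9qdm-\mu h(\emptyset)$.

\smallskip\noindent\emph{The fractional point.}
Split $V$ into two sets by the parity of the sum of the coordinates. All side lengths are even, so each set contains exactly half of every slice. Together with all anchors and fillers, each set is a feasible solution that fills every bin. Their midpoint $x$ equals $\frac12$ on $V$ and $1$ elsewhere. By the first property of $h$,
\begin{equation}\label{eq:Fx}
F(x)\ge U+\mu n/4 .
\end{equation}

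\smallskip\noindent\emph{Feasible sets.}
Let $S$ be feasible, and fix its packings. Let $b_t$ be the number of bins of constraint $t$ that are not full, and let $b=\sum_tb_t$. The weights are integers, so $\bar w(S)\le9qdm-b$.

Fix $t$, and let $a_k\le g/2$ be the number of full bins that hold an anchor of label $k$. At most $m-n/2$ bins hold fillers, so $\sum_k(g/2-a_k)\le b_t$. The full bins hold exactly $a_k$ points of label $k$, and the other bins hold at most $2b_t$ points in total. Therefore, if $s_k$ is the number of points of label $k$ in $S$, then
\[
\sum_{k\in[q]}|s_k-g/2|\le3b_t .
\]
In setting~(a) this accounts for all slices. In setting~(b) it remains to consider the two-point slices. Each contains at most one point of $S$, and the number that contain none is $g-|S\cap V|\le g-a_1-a_2\le b_t$. So in both settings
\[
\sum_L\bigl||S\cap L|-|L|/2\bigr|\le4b .
\]
The second property of $h$ now gives $\mu\,h(S\cap V)\le\mu c\sqrt g\cdot4b=b$. Thus $f(S)\le U$, and so $\OPT\le U$.

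Together with~\eqref{eq:Fx}, this yields
\[
\frac{F(x)-\OPT}{\OPT}\ge\frac{\mu n/4}{18qdm}=\Omega\Bigl(\frac1{q\sqrt g}\Bigr).
\]
Finally, $q\sqrt g$ is $\Theta(m^{1/2+1/(2d)})$ in setting~(a) and $\Theta(m^{1/2})$ in setting~(b).
\end{proof}

In setting~(a), every marginal value of an item $i$ is within a factor $1\pm O(m^{-1/(2d)})$ of $\bar w(i)$. So the polynomial separation from the modular case already occurs for objectives whose curvature tends to zero.

\appendix

\section{Packing with Arbitrary Capacities}\label{app:pack}

In this section we prove Lemma~\ref{lem:pack}. Fix one MKC and its order. A vector $a$ \emph{covers} a vector $y$ if $a(Q)\ge y(Q)$ for every prefix $Q$. We view $a\in\mathbb{Z}_{\ge0}^I$ as a collection of \emph{slots}, with $a_i$ slots of size $w(i)$. If $a$ covers $\one_S$, then the $k$-th heaviest item of $S$ fits into the $k$-th largest slot. So a packing of the slots yields a packing of $S$.

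For $u\in\R_{\ge0}^I$, define $\hat u\in\mathbb{Z}_{\ge0}^I$ by $\hat u(Q)=\lceil u(Q)\rceil$ for every prefix $Q$. Then $\hat u$ covers $u$, and its support is contained in that of $u$. By summation by parts, $w\cdot\hat u$ exceeds $w\cdot u$ by at most the largest weight in that support.

\begin{lemma}\label{lem:kk}
Let $M\ge2$, and let $K$ be a set of at most $M$ bins of capacity at most $1$. For $b\in K$ let $z_b$ be an explicit distribution on its configurations, and let $y_i=\sum_{b\in K}\sum_{C\ni i}z_{b,C}$. In polynomial time one can find slots that cover $y$ and pack them into $K$ and $O(\log^2M)$ extra bins of capacity $1$, leaving at least $\sum_bz_{b,\emptyset}$ bins of $K$ empty.
\end{lemma}

\begin{proof}
Items of weight above $1$ have $y_i=0$ and are ignored. Call an item \emph{tiny} if its weight is at most $1/M$. Divide the other items into $J=\lceil\log M\rceil$ classes, where class $j\ge0$ contains those with weight in $(2^{-j-1},2^{-j}]$. A bin is \emph{open} if $z_b$ is not concentrated on one configuration. Let $N$ be the number of open bins, and let $u_i=\sum_{b\text{ open}}\sum_{C\ni i}z_{b,C}$. Note that $w\cdot u\le N$.

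While $N>4(J+2)$, perform the following round. Cut each class $j$ into consecutive pieces, closing a piece as soon as its $u$-mass reaches $2^{j+3}$. A closed piece contributes at least $4$ to $w\cdot u$, so there are at most $N/4+J$ pieces. Consider the nonnegative vectors on the current support of $z$ in the open bins that keep the following quantities unchanged: the total probability of each bin, the $u$-mass of each piece, the total weight of tiny items, and $\sum_bz_{b,\emptyset}$. Move to a vertex of this polytope. It has at most $N+N/4+J+2$ positive entries. Each of the $N$ bins has at least one, and a bin that stays open has at least two. Hence at most $N/4+J+2<N/2$ bins stay open.

In a round, a prefix of class $j$ loses less than $2^{j+3}$ mass, since it consists of whole pieces and a proper initial part of one piece. To compensate, create $2^{j+3}$ slots for the first item of each nonempty class $j$. These need $8$ extra bins per class. There are at most $\log M$ rounds, so they use $O(\log^2M)$ extra bins in total.

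At the end, $N=O(\log M)$. In every bin that is not open, create a slot for each non-tiny item of its configuration. Leave the open bins empty. Let $u'$ be the non-tiny part of the final $u$, and place the slots $\hat u'$ in extra bins. Their total size is at most $N+1$. The slots created so far cover the non-tiny part of $y$. Since $\sum_bz_{b,\emptyset}$ never changed, at least that many bins are open or have the empty configuration.

Finally, let $y'$ be the tiny part of the original $y$. The tiny items in the chosen configurations leave room of total size at least $w\cdot y'-N$. Fill this room greedily with the slots $\hat y'$. If any slots remain, then less than $1/M$ of this room is unused in each bin. So the remaining slots have total size at most $N+2$. First Fit packs them and $\hat u'$ into $O(\log M)$ extra bins.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Take a witness for $x$, multiply it by $1-\eta$, and add $\eta$ to the probability of the empty configuration in every bin. Sort the bins by non-increasing capacity and cut them into sets $K_0,K_1,\dots$ with $|K_s|=2^sm$, except that the last set may be smaller. Apply Lemma~\ref{lem:kk} to each $K_s$ with $M=2^sm$, taking the largest capacity in $K_s$ as the unit. Together, the resulting slots cover $(1-\eta)x$.

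The set $K_s$ has at least $\eta|K_s|$ empty bins, and it needs $O((s+1)^2\log^2m)$ extra bins. For $s\ge1$, take them from the empty bins of $K_{s-1}$. These are large enough, and there are at least $c_02^{s-1}\log^2m$ of them. For $s=0$, take them from the empty bins of $K_0$ itself, all of which have the maximum capacity. If $c_0$ is large enough, each request uses at most a quarter of the empty bins of the set that serves it.

Hence at least $\eta m/2$ bins of $K_0$ are still empty. In each of them, place a slot for the first item of the order. The slots now satisfy $a(Q)\ge(1-\eta)x(Q)+\eta m/2$ for every nonempty prefix $Q$. So they cover $\one_S$, and $S$ fits $\KK$.
\end{proof}

\section{Matroids and Modular Functions}\label{app:matroid}

\begin{proof}[Proof of Lemma~\ref{lem:matroid}(1)]
Randomized swap rounding~\cite{CVZ10} turns $x\in P(\II)$ into an independent set $R$ by mean-zero steps. Each step changes one coordinate, or changes two coordinates while preserving their sum. Hence $\one_R$ is a lossless rounding of $x$, and it agrees with $x$ on the integral coordinates.

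Consider the groups of $x$ in segment $j$ of some order. This segment has $r\le2^{j+1}m+1$ leaves. By Rosenthal's inequality, a sum of independent Bernoulli variables with mean at most $2^{\ell+1}$ has $p$-th central moment $O(2^{\ell p/2})$. Applying~\eqref{eq:moment} to each of the at most $r/2^\ell$ groups of level $\ell$ gives
\[
\|D_\ell\|_p=O\bigl((r/2^\ell)^{1/p}\,2^{\ell/2}\bigr).
\]
As $p\ge4$, the sum of these bounds over $2^\ell\le r$ is $O(\sqrt r)$. By~\eqref{eq:chain}, the largest error on a prefix of the segment has $p$-norm $O(\sqrt{2^jm})$. Multiplying by $2^{-j}$ and summing over all segments of all orders gives $\|\disc(\one_R-x)\|_p=O(\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matroid}(2)]
Here $F$ is affine. Start with $y=x$, and let $n$ denote the current number of fractional coordinates. Given $k$ sets of items, a \emph{reduction} considers the points of $P(\II)$ that agree with $y$ on its integral coordinates and on the masses of these sets. It replaces $y$ by a vertex of this polytope that maximizes $F$. This does not decrease $F(y)$. The new point lies on a face of $P(\II)$ of dimension at most $k$, and any point on such a face has at most $2k$ fractional coordinates~\cite{GRSZ}.

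First, cut segment $j$ of each order into consecutive pieces, closing a piece as soon as its $x$-mass reaches $2^j$. A segment has at most $2m+1$ pieces, each of mass at most $2^j+1$. Apply a reduction to the pieces of all segments with $2^j<n$, and repeat until $n$ stops decreasing. While the pieces of segment $j$ are preserved, its prefixes have error at most $2^j+1$. After that, at most $2^j$ coordinates ever change. Hence $\disc(y-x)\le3$. At the end, either $n=0$ or $n\le2d(2m+1)\lceil\log n\rceil$. Thus $n=O(m^2)$.

Next, in each order, cut the fractional items into consecutive runs of $4d$ items, omitting an incomplete last run. There are at most $n/4$ runs in total, so a reduction applied to them leaves at most $n/2$ fractional coordinates. It changes the mass of each prefix of an order by at most $4d$, and so it adds at most $8d$ to $\disc(y-x)$. After $O(\log m)$ such reductions, each with newly formed runs, $y$ is the indicator vector of the required set $R$.
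\end{proof}

\end{document}
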